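# A SHORT REGRET ANALYSIS OF CHANGE DETECTION FOR LINEAR BANDITS, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the theorem of Meng and Wu that their change-detection algorithm LBCD-AW has dynamic regret $\widetilde{\mathcal O}(d\sqrt{MT})$, up to a detection cost, in dimension $d$ with $M$ stationary segments and horizon $T$. The theorem is false as printed: the regret can be linear even with one change at mid-horizon. We give a short proof of a corrected theorem that keeps the printed bound and constants. It requires that segments are not too short and that the arms played just after a change already have reference means, which a brief warm-up guarantees. Counterexamples show that neither requirement can be dropped. The proof uses only the stationary confidence ellipsoid and one Gaussian union bound. It also reduces the cost of a total detection delay $D$ from order $D^{3/2}$ to order $D$.

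***Index Terms*—** Change Detection, Linear Bandits, Piecewise Stationarity, Dynamic Regret

## 1. INTRODUCTION

In a stochastic linear bandit, the mean reward of each arm is a linear function of one unknown parameter. When the parameter is fixed, LinUCB has regret $\widetilde{\mathcal O}(d\sqrt T)$ [2, 3]. When it moves, old observations become misleading, and the learner must either forget them gradually or detect the change and restart.

Forgetting methods are analyzed by bounding the bias of least squares on data from several parameters. This step is delicate and costs a $3/2$ power of the memory length [4]. Detection methods are analyzed by paying the worst-case regret during each delay and the stationary regret elsewhere [5, 6, 7]. Modular versions of this argument appear in [8, 9], and [9] covers linear bandits. These methods rely on recurring forced exploration. For multi-armed bandits in which all arms change together, [10, 11] avoid recurring exploration of all arms.

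Meng and Wu [1] pursue the same goal for linear bandits with their LBCD framework. Their Theorem 2 bounds the regret for any detector in terms of false alarms and delay. They combine it with a false-alarm lemma and a delay lemma to obtain their main result, Theorem 3, for the averaged-window (AW) detector.

We do not prove these two statements exactly as printed, because Section 5 refutes them. We prove the following instead.

- The framework bound holds with its printed constants for every detector, once the confidence level accounts for restarts (Theorem 1).
- The LBCD-AW bound holds with its printed constants when the changes are separated and each restart begins with a warm-up. It also holds for the unmodified algorithm whenever the arms it plays just after each change have complete references (Theorem 2).

There are two simplifications. First, we never analyze an estimator whose data straddle a change. Second, a single event excludes all false alarms and forces all detections. It replaces both lemmas of [1] and their auxiliary constants, and it avoids the recursion over conditional probabilities used in [6, 7].

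The ingredients are not new. The division of rounds follows [5–9], the pigeonhole bound on the delay appears in [1, 10], and the warm-up resembles the initial sampling in [5]. Our comparison is with the argument laid out in the text of [1]; we have not seen its online supplement.

## 2. PROBLEM FORMULATION AND TARGET BOUNDS

There are $K$ arms $a_1,\dots,a_K\in\mathbb R^d$ of norm at most $L$. In round $t$ the learner plays $A_t$ and observes $X_t=\langle A_t,\theta_t\rangle+\eta_t$. Here $\|\theta_t\|\le S$ and the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The parameters are fixed in advance and are constant on each segment $\mathcal I_i=[t_i,t_{i+1})$, where $1=t_1<\dots<t_{M+1}=T+1$. The regret is
$$R(T)=\sum_{t=1}^T r_t,\qquad r_t=\max_k\langle a_k-A_t,\theta_t\rangle\le 2LS .$$

Let $\lambda$ be the regularization coefficient of LinUCB. The constants of [1] presuppose a scale that is not stated there; for example, $C_1$ below does not involve $\sigma$. We take $T\ge6$, $0<\delta\le1/2$, and
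$$\sigma\le1\le L,\qquad \lambda d\ge1,\qquad |\langle a_k,\theta_t\rangle|\le\max\{1,\sqrt\lambda S\}.\tag{1}$$
The last condition holds under either usual convention: $\lambda\ge L^2$, or mean rewards in $[-1,1]$. If $L<1$ or $\lambda d<1$, our proofs still apply with $1+L^2$ replaced by $\max\{2,1+L^2/(\lambda d)\}$.

The constants of [1] are
$$C_1=2\sqrt2\left(\frac{\sqrt\lambda S}{\sqrt{d\log2}}+\sqrt{1+\frac{2\log(1/\delta)}{d\log 2}}\right),\qquad C_2=\frac{8L^2S}{3\sqrt\lambda}.$$
Write $\ell(n)=\log((1+L^2)n)$ and $G(N)=C_1d\sqrt{NT}\,\ell(T/N)$. With $F$ false alarms, $N=M+F$, and total delay $D$, Theorem 2 of [1] asserts that, with probability at least $1-2\delta$,
$$R(T)\le G(N)+C_2\sqrt{d(N+D)^3}.\tag{2}$$

Theorem 3 of [1] assumes $M\le\sqrt T$ and
$$|\langle a_k,\theta_{t_{i+1}}-\theta_{t_i}\rangle|>\Delta\qquad\text{for all }k\text{ and all }i<M.\tag{3}$$
For the threshold $b=\Delta/2$ and the window $W_0=16(\sigma/\Delta)^2\log(T^2/M)$, it asserts, without specifying a probability, that
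$$R(T)\le\sqrt2\,G(M)+C_2\sqrt{dH^3},\qquad H=M\big(3+32K(\sigma/\Delta)^2\log T\big).\tag{4}$$

## 3. ALGORITHMS

LBCD proceeds in *runs*. An alarm ends the current run and erases all data. Number the rounds of a run from 1. After $n$ of them, put
$$V_n=\lambda I+\sum_{s\le n}A_sA_s^\top,\qquad \hat\theta_n=V_n^{-1}\sum_{s\le n}A_sX_s .$$
LinUCB next plays an arm that maximizes the index $\langle a,\hat\theta_n\rangle+\beta_n\|a\|_{V_n^{-1}}$. The radius is not displayed in [1], so we use the standard one,
$$\beta_n=\sqrt\lambda S+\rho\sqrt{2\log(1/\gamma)+d\log\big(1+nL^2/(\lambda d)\big)}.$$
We allow any noise bound $\rho\in[\sigma,1]$ and any per-run confidence level $\gamma\in[\delta^2,\delta]$.

The first $W$ rewards of an arm in a run form its *reference*. Its later rewards go to a detector. At the $n$-th pull of the arm, for $n\ge2W$, the AW detector subtracts the reference mean from the mean of the arm's latest $W$ rewards. It raises an alarm if this statistic exceeds $b$ in absolute value. Our proofs also allow tests at $W<n<2W$.

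In the *warm-up version*, each run starts by playing every arm $W$ times. These rewards update LinUCB and fill the references. No other play is forced.

## 4. REGRET BOUNDS OF THE ALGORITHMS

Let $N$ be the number of runs. Call a round *stale* if the parameter has changed since the first round of its run, and let $D$ count the stale rounds. When each change is detected before the next, as pictured in [1], $D$ is the total delay. Let $Q$ count the rounds that are stale or belong to a warm-up. Call all other rounds *regular*.

We cite one result, which concerns a fixed parameter.

**Fact** ([2, Theorem 2]). *Suppose that $X_s=\langle A_s,\theta\rangle+\eta_s$, where $\|\theta\|\le S$, the $A_s$ are predictable with $\|A_s\|\le L$, and the $\eta_s$ are conditionally $\rho$-sub-Gaussian. With probability at least $1-\gamma$, we have $\|\hat\theta_n-\theta\|_{V_n}\le\beta_n$ for all $n\ge0$.*

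Call a run *accurate* if this inequality holds, for the run's initial parameter, before each of its non-stale rounds. Condition on the history at the start of run $j$, and apply the Fact up to the next change or alarm. This gives
$$\Pr(\text{run }j\text{ exists and is not accurate})\le\gamma\Pr(N\ge j).\tag{5}$$

**Theorem 1.** *Consider any detector, with or without warm-up. All runs are accurate with probability at least $1-\gamma\,\mathbb E N$, and in that case*
$$R(T)\le\tfrac78\,G(N)+2LS\,Q.\tag{6}$$
*Without warm-up, (6) implies (2). In particular, for the choice $\delta=1/T$ of [1] and $\gamma=\delta^2$, the bound (2) holds with probability at least $1-\delta$.*

*Proof.* The probability statements follow by summing (5) and using $N\le T$.

Consider an accurate run of length $n$, and set
$$B=C_1\sqrt{d\ell(n)/8}=\sqrt{\tfrac{\ell(n)}{\log2}}\,\sqrt\lambda S+\sqrt{d\ell(n)+\tfrac{2\ell(n)}{\log 2}\log\tfrac1\delta}.$$
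By (1), every round has $r_s\le2B$. If $n\ge2$, then $\ell(n)\ge2\log2$, so also $\beta_n\le B$. In that case put $w_s=\|A_s\|^2_{V_{s-1}^{-1}}$. In a regular round, the best mean is at most the index of $A_s$, which exceeds the mean of $A_s$ by at most $2B\sqrt{w_s}$. Hence
$$r_s^2\le4B^2\min\{1,w_s\}\le4B^2\log_2(1+w_s).$$
As in [2], the matrix determinant lemma and the AM–GM inequality for the eigenvalues give
$$\prod_{s\le n}(1+w_s)=\det(V_n/\lambda)\le\big(1+nL^2/(\lambda d)\big)^d\le e^{d\ell(n)}.$$
By Cauchy–Schwarz, the regular rounds of the run cost at most
$$2B\sqrt{\frac{nd\,\ell(n)}{\log2}}=\frac{C_1d\sqrt n\,\ell(n)}{\sqrt{2\log2}}\le\tfrac78\,C_1d\sqrt n\,\ell(n).$$
This also holds for $n=1$, because $r_1\le2B$.

The function $\sqrt x\,\ell(x)$ has second derivative $-\ell(x)/(4x^{3/2})<0$ on $[1,\infty)$, and the run lengths sum to $T$. By Jensen's inequality, all regular rounds together cost at most $\frac78G(N)$. Each other round costs at most $2LS$. This proves (6).

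It remains to compare constants. We have $\sqrt N\,\ell(T/N)\ge2\log2$, since $N\ge4$ or $T/N\ge2$. The first summand of $C_1$ then gives $G(N)\ge\frac92S\sqrt{\lambda T}$. By AM–GM, for all $c,x>0$,
$$c\,G(N)+C_2\sqrt{dx^3}\ \ge\ 2LS\sqrt{12c}\;x^{3/4}T^{1/4}.\tag{7}$$
Without warm-up, $Q\le\min\{N+D,T\}$. Taking $c=1/8$ and $x=N+D$ gives (2). ∎

### 4.1. Regret Bound of LBCD-AW

Call an execution *ready* if the following holds for each $i\ge2$: every arm played during $[t_i,t_i+KW)$ by the run containing round $t_i-1$ completed its reference before $t_i$. The next lemma handles false alarms and delays together.

**Lemma 1.** *Assume (3), $b=\Delta/2$, and $|\mathcal I_i|\ge2KW$ for all $i$. Outside an event of probability at most*
$$p=KT\exp\big(-W\Delta^2/(16\sigma^2)\big),$$
*we have $N=M$ and $Q\le2MKW$, provided that the warm-up is used or the execution is ready.*

*Proof.* Draw independent $\mathcal N(0,\sigma^2)$ variables $\xi_{j,k,n}$ in advance, and use $\xi_{j,k,n}$ as the noise of the $n$-th pull of arm $k$ in run $j$. This leaves the law of the execution unchanged. For $n>W$, let
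$$Z_{j,k,n}=\frac1W\sum_{s=n-W+1}^{n}\xi_{j,k,s}-\frac1W\sum_{s=1}^{W}\xi_{j,k,s}.$$
This is a centered Gaussian of variance at most $2\sigma^2/W$, so $\Pr(|Z_{j,k,n}|>\Delta/2)\le p/(KT)$. There are $KT$ triples with $j\le M$, $k\le K$ and $W<n\le W+|\mathcal I_j|$. Outside an event of probability at most $p$, all of them satisfy $|Z_{j,k,n}|\le\Delta/2$.

We show by induction that run $j$ starts in $[t_j,t_j+KW]$. This is clear for $j=1$. If it holds for $j$, then every statistic that run $j$ computes within $\mathcal I_j$ equals one of these $Z_{j,k,n}$. So the run raises no alarm there. For $j=M$, it lasts to the horizon.

Let $j<M$, and suppose that no alarm occurs in the first $KW$ rounds of $\mathcal I_{j+1}$. Some arm $k$ is played $W$ times in these rounds. Its reference lies entirely in $\mathcal I_j$, either by readiness or because the warm-up ended before $t_j+2KW\le t_{j+1}$. At the $W$-th of these pulls, its pull count $n$ lies in $[2W,W+|\mathcal I_j|]$, and its statistic satisfies
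$$\big|\langle a_k,\theta_{t_{j+1}}-\theta_{t_j}\rangle+Z_{j,k,n}\big|>\Delta-\Delta/2=b.$$
This raises an alarm, a contradiction, and the induction is complete.

Thus there are $M$ runs, each with at most $KW$ stale rounds and at most $KW$ warm-up rounds. ∎

Substituting the lemma into Theorem 1 gives the corrected main theorem.

**Theorem 2.** *Assume (3). Let $b=\Delta/2$, let $W\le48(\sigma/\Delta)^2\log T$ be a positive integer, and suppose that every segment has at least $2KW$ rounds. Outside an event of probability at most $M\gamma+p$, LBCD-AW with warm-up satisfies*
$$R(T)\le\tfrac78\,G(M)+4LS\,MKW\le\sqrt2\,G(M)+C_2\sqrt{dH^3}.$$
*The same holds for the unmodified algorithm on ready executions.*

*Proof.* By (5), the probability that one of the first $M$ runs is inaccurate is at most $M\gamma$. Lemma 1 and (6) now give the first inequality. For the second, apply (7) with $c=1/2$ and $x=H$. Then use $2MKW\le\min\{3H,T\}$, $\sqrt6>3^{3/4}$ and $\frac78+\frac12<\sqrt2$. ∎

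The right-hand side is exactly (4). The printed window $W=W_0$ gives $p=KM/T$. With $M\le\sqrt T$ and $\gamma\le1/T$, the failure probability is then at most $(K+1)/\sqrt T$. An admissible window $W\ge16(\sigma/\Delta)^2\log(KT^2)$ and $\gamma=T^{-2}$ reduce it to $2/T$.

## 5. COUNTEREXAMPLES

All instances below satisfy (1), with $\lambda=1$ and $T$ large. In Sections 5.1 and 5.2 we use $L=1$, $\delta=1/T$, and the printed tuning $b=\Delta/2$, $W=W_0$. In both, (3) holds and the bound (4) is $\mathcal O(\sqrt T\log^2T)$.

### 5.1. A missing reference

A change in every arm can go unnoticed if LinUCB moves to a new arm at that moment.

**Proposition 1.** *There are instances with $d=K=3$ and two segments of length $T/2$ on which the unmodified LBCD-AW has $R(T)\ge T/4$ with probability $1-o(1)$.*

*Proof.* Let $T=2m+4$ and $\varepsilon=(m+\frac12)^{-1/2}$. The arms are $a_1=e_1$, $a_2=\varepsilon e_2$ and $a_3=e_3$. The parameter is $(0,0,-S)$ for the first $m+2$ rounds and $\frac S3(1,2,2)$ afterwards.

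Take $\sigma=T^{-2}$, and choose $\Delta=\Theta(\sigma)$ so that $W_0=\lceil\log T\rceil$. Every mean changes by at least $2S\varepsilon/3>\Delta$. Take $S=\log T$, or $S=1$ if $\rho=\sigma$. In either case the current radius $\beta$ always lies in $[S,1.1S]$.

With probability $1-o(1)$, we have $|\eta_t|\le T^{-7/4}$ for all $t$, and $|Z_{1,k,n}|\le b$ for all $k$ and $W<n\le T$. Work on this event. No alarm occurs as long as each arm has been sampled within only one segment. Since the arms are orthogonal, noise moves each index by at most $T^{-7/4}$. All comparisons between arms below have margin $\Omega(T^{-3/2})$, so we may use the noiseless indices.

In the first segment, let $n_k$ count the pulls of arm $k$. While $n_2=0$, the three indices are
$$\frac{\beta}{\sqrt{1+n_1}},\qquad \beta\varepsilon,\qquad \frac{\beta}{\sqrt{1+n_3}}-\frac{Sn_3}{1+n_3}.$$
The first is above $\beta\varepsilon$ for $n_1<m$ and below it for $n_1=m$. The third is above $S/5$ for $n_3<2$ and below $-0.03S$ for $n_3=2$. So the first segment consists of exactly $m$ pulls of $a_1$ and two pulls of $a_3$.

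Now suppose that the second segment has so far consisted of $n\le m+1$ pulls of $a_2$. Put $u=(1+n\varepsilon^2)^{-1/2}\in[0.7,1]$. The index of $a_2$ is
$$\tfrac23S\varepsilon(1-u^2)+\beta\varepsilon u=\beta\varepsilon+\varepsilon(1-u)\big(\tfrac23S(1+u)-\beta\big)\ge\beta\varepsilon .$$
The other two indices are still below $\beta\varepsilon$, so $a_2$ is played again. By induction it is played to the horizon, and no alarm occurs. Each of these $T/2$ rounds loses $\frac23S(1-\varepsilon)\ge\frac12$ against $a_3$. ∎

The change is never detected, so this instance also contradicts the delay bound in Lemma 2 of [1].

### 5.2. A short segment

Some separation of the changes is needed even with warm-up, unit noise, and changes of constant size. The proof adapts the block argument of Garivier and Moulines [12].

**Proposition 2.** *With or without warm-up, there are instances with $d=K=2$, $M=3$, $\sigma=S=1$ and $\Delta\ge1/4$ on which LBCD-AW has $R(T)=\Omega(T/\log T)$ with probability at least $1/2$.*

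*Proof.* Use the arms $e_1,e_2$, and choose $\Delta\in[\frac14,\frac13]$ so that $W_0$ is an integer. First run the algorithm with the constant parameter $(0,-1)$. With probability $1-o(1)$, there is no alarm and the run is accurate. On this event, LinUCB can choose $e_2$ after $n$ earlier pulls of it only if $1\le2\beta_T/\sqrt{1+n}$. So $e_2$ is played at most $n_0=W+\lceil4\beta_T^2\rceil=\mathcal O(\log T)$ times.

Take $8n_0$ disjoint blocks of $h=\lfloor(T-1)/(8n_0)\rfloor$ consecutive rounds in $[2,T]$. By averaging, some fixed block contains no pull of $e_2$ with probability at least $7/8-o(1)$.

Now change the parameter to $(\frac12,0)$ in the first round of this block and to $(0,1)$ afterwards. Both changes satisfy (3). The reward law of $e_1$ differs from the original in only one round, where the total variation distance is at most $1/4$. Couple that round maximally and use the same noise elsewhere. With probability at least $5/8-o(1)$, the algorithm still plays only $e_1$ in the block and loses at least $h-1$. ∎

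### 5.3. The confidence level across restarts

Finally, (2) need not hold with probability $1-2\delta$ for every detector if each run uses $\gamma=\delta$.

Take $d=M=W=\sigma=1$, arms $0$ and $2$, $L=2$, $\theta=S=\frac12$, and $\gamma=\delta=\frac14$. Let the detector always fire on arm $2$ and never on arm $0$. Each run starts with arm $2$ and plays it at most twice, so $R(T)\ge T-2N$.

After a first reward $X$, arm $2$ has index $4X/5+2\beta_n/\sqrt5$. If $X<-\sqrt5\,\beta_T/2$, the run therefore plays arm $0$ to the horizon. Since $\beta_T^2\sim\log T$, each run does this with conditional probability $T^{-5/8-o(1)}$. Hence $N\le T^{0.65}$ with probability $1-o(1)$. In that case $R(T)=T-o(T)$, whereas (2) is $\mathcal O(T^{0.975})$.

## 6. CONCLUSIONS

The LBCD-AW guarantee of [1] fails without further hypotheses, since a detector cannot see a change in an arm for which it has no earlier reference. With separated changes and a warm-up, or on ready executions of the original algorithm, the printed bound holds. It follows from the stationary analysis, one union bound and the pigeonhole principle, and the cost of detection is only linear in $MKW$.
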